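\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\Hp}{\mathrm{H}_{\mathbf{P}}(\mathbb{R}^d)}
\newcommand{\NG}{\mathcal{N}_G(\mathbb{R}^d)}
\newcommand{\Leb}{\mathrm{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}

\title{Eigenvalue Asymptotics for Reproducing Kernels of Generalized Sobolev Spaces with Finitely Many Constant-Coefficient Differential Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

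\begin{abstract}
Let $\vP$ be a finite vector of constant-coefficient differential operators on $\Rd$. If the reciprocal of the symbol of $L=\vP^{\ast T}\vP$ is integrable, then $L$ has a positive definite Green function. We prove that on every bounded set of positive measure the eigenvalues of this kernel satisfy $\lambda_n\sim c\,n^{-s}(\log n)^{j_1s+j_2}$, where the rational number $s>1$ and the integers $j_1,j_2\ge0$ depend only on $\vP$. No ellipticity, homogeneity or nondegeneracy is assumed. The constant is expressed through eigenvalue problems on affine sections of the set. Weyl's formula can give the wrong power of $n$. For bounded open sets we characterize when it is correct, and show that this happens exactly when the Dirichlet eigenvalues of $L$ are asymptotic to $1/\lambda_n$. Without the integrability assumption, we also prove that the Dirichlet eigenvalues of $L$ on a bounded Lipschitz domain have power-logarithmic asymptotics whenever the spectrum is discrete. As an application we find the optimal worst-case $\Leb_2$-order of interpolation with each of these kernels.
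\end{abstract}

\section{Introduction}

Kernel methods approximate a function $f$ from its values at sites $X$ by a combination $s_{f,X}$ of translates of a positive definite function (see \cite{Wen05}). Ye \cite{Ye11} and Fasshauer and Ye \cite{FasYe11} showed how to design such a kernel from the derivatives that one wishes to control. One chooses a finite vector $\vP$ of constant-coefficient differential operators, forms $L=\vP^{\ast T}\vP$ with symbol $l$, and takes a Green function $G$ of $L$. Under suitable hypotheses, the main one being $1/l\in\Leb_1(\Rd)$, this gives the reproducing kernel of the generalized Sobolev space $\Hp$ with squared norm $\sum_j\|P_jf\|_2^2$. The operator $L$ need not be elliptic, and this freedom leads to two questions: \emph{How well can the functions of $\Hp$ be approximated on a bounded set $\Omega$?} and \emph{Can the eigenvalues of the kernel be obtained from the operator $L$?} The second is expressed as a hope at the end of \cite{Ye11}. Both concern the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $G(x-y)$ on $\Omega$.

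The classical prediction for $N(t):=\#\{n:\lambda_n>1/t\}$ is Weyl's formula
\begin{equation}\label{e:Weyl}
N(t)\sim(2\pi)^{-d}\,|\Omega|\,|\{\xi:l(\xi)<t\}|,\qquad t\to\infty.
\end{equation}
Formulas of this type were proved by Widom \cite{Wid63} for spectral densities that vary slowly at infinity, and by Birman and Solomyak \cite{BS77a} for anisotropically homogeneous ones. Tensor products are treated in \cite{KNN08}. For the operator $L$ itself, Weyl-type results hold under hypoellipticity or related conditions \cite{Nil65,Tul71}, and its Dirichlet eigenfunctions are used to approximate kernels in computations \cite{SolSar20}. For periodic functions, Combettes and D\~ung \cite{ComDun16} describe the order of the widths associated with a general polynomial as a long-standing problem, and determine it under a nondegeneracy condition.

It is known that Weyl's formula can fail for degenerate symbols. Order estimates then come from counting boxes in frequency space or phase space \cite{BS77b,Fef83}. Exact asymptotics have been found for special structures by means of operator-valued symbols \cite{Sim83,Lev88}. For Schr\"odinger operators with quasi-homogeneous polynomial fields, Boyarchenko and Levendorski\u{\i} \cite{BoyLev06} conjectured general formulas in terms of limits of rescaled orbits. We know of no earlier theorem which shows that a leading term exists for an arbitrary $\vP$, either for the kernel or for the Dirichlet problem.

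In this paper we prove such a theorem for both problems. Assuming only $1/l\in\Leb_1(\Rd)$, Theorem~\ref{t:main} states that
\begin{equation}\label{e:intro}
N(t)\sim C(\Omega)\,t^a(\log t)^b,\qquad 0<C(\Omega)<\infty,
\end{equation}
for every bounded measurable $\Omega$ with $|\Omega|>0$. The exponents are rational, and they are determined by the averages of $1/l$ over cubes of fixed size. The constant has the form
\[
C(\Omega)=\int(2\pi)^{-\dim E}\int_E n(E,\nu,x)\ud x\ud\Sigma(E,\nu).
\]
Here $E$ is a linear subspace, $\nu$ is a finite measure on $E^\perp$, and $n(E,\nu,x)$ counts the eigenvalues above $1$ of the kernel with spectral measure $\nu$ on the section $\Omega\cap(x+E^\perp)$. The measure $\Sigma$ depends only on $\vP$. Thus an operator-valued Weyl formula always holds, although the subspaces $E$ are not given in advance.

Corollary~\ref{c:interpolation} then answers the first question in the $\Leb_2$-norm. Theorem~\ref{t:Dirichlet} gives asymptotics of the form (\ref{e:intro}), with their own exponents, for the Dirichlet eigenvalues $\Lambda_n$ of $L$ on a bounded Lipschitz domain whenever the spectrum is discrete. Theorem~\ref{t:Weyl} answers the second question for these eigenvalues: on a bounded open set, $\lambda_n\Lambda_n\to1$ if and only if (\ref{e:Weyl}) holds, and this is decided by a volume condition on $l$ alone. In Example~\ref{ex:plane}, which satisfies all hypotheses of \cite[Theorem~4.2]{Ye11}, the eigenvalues on the unit square are $\lambda_n\sim4/(\pi n)^3$, while (\ref{e:Weyl}) predicts the order $n^{-4}\log^4n$.

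The proof studies the spectral measure $\mathrm{d}\xi/l$ as seen from a typical high frequency. This is a statistical version of H\"ormander's localizations at infinity \cite[Section~10.2]{Hor83}, and it is close in spirit to \cite{BoyLev06}. We show that these local pictures have a limit distribution by reducing to monomials, as is customary for volume asymptotics. A recurrence argument then shows that almost every limit is invariant along a subspace and has finite mass across it. The limit distribution and its exchange formula are modeled on the tail measures of extreme value theory \cite{DHS18}. We pass to eigenvalues through the ridge leverage function used in \cite{AKM19}.

\section{Background}\label{s:background}

Throughout, $\vP=(P_1,\ldots,P_J)^T$ consists of finitely many differential operators with real constant coefficients, not all zero. If $\hat p_j$ is the symbol of $P_j$, then $L=\vP^{\ast T}\vP$ has the symbol $l=\sum_j|\hat p_j|^2$.

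The set $\Omega\subset\Rd$ is bounded and measurable with $|\Omega|>0$. Functions in $\Leb_2(\Omega)$ are complex-valued and extended by zero, and $\hat u$ is the unitary Fourier transform. We put $e_\xi(x):=e^{i\xi\cdot x}$ and $c_\Omega:=(2\pi)^{-d}|\Omega|$. For every orthonormal basis $(u_n)$ of $\Leb_2(\Omega)$ and every bounded operator $S\ge0$ on it, the identities of Parseval and Plancherel give
\begin{equation}\label{e:Parseval}
\sum_n|\hat u_n(\xi)|^2=c_\Omega,\qquad \Tr S=(2\pi)^{-d}\int_{\Rd}(Se_\xi,e_\xi)\ud\xi .
\end{equation}

Suppose that $1/l\in\Leb_1(\Rd)$. Then
\[
G(x):=(2\pi)^{-d}\int_{\Rd}\frac{e^{i\xi\cdot x}}{l(\xi)}\ud\xi
\]
is a continuous, even, positive definite Green function of $L$. Its reproducing-kernel Hilbert space is denoted by $\NG$. By \cite[Theorem~4.2]{Ye11} it equals $\Hp$ isometrically if also $l>0$ and $G\in\Leb_1(\Rd)$. We will not need these two conditions. The integral operator $T$ with kernel $G(x-y)$ on $\Leb_2(\Omega)$ satisfies $(Tu,u)=\int|\hat u|^2/l$. It is injective and of trace class, and the $\lambda_n$ are its eigenvalues. We compare $N$ with the volumes
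\[
W(t):=|\{l<t\}|,\qquad V(t):=|\{M>1/t\}|,
\]
where $M$ is the local average
\begin{equation}\label{e:M}
M(\xi):=\int_{\Rd}\frac{\psi(\eta)}{l(\xi+\eta)}\ud\eta,\qquad
\psi(\eta):=\prod_{i=1}^d(1-|\eta_i|)_+ .
\end{equation}
Note that $\int\psi=1$ and $\sum_{k\in\ZZ^d}\psi(\cdot-k)=1$.

If $\Omega$ is open and $q\ge0$ is a polynomial, let $L_q$ be the self-adjoint operator on $\Leb_2(\Omega)$ associated with the closure of the form $\int q|\hat u|^2$, $u\in\mathrm C_0^\infty(\Omega)$. Thus $L_l$ is the Dirichlet realization of $L$. When its spectrum is discrete, we denote the eigenvalues by $\Lambda_1\le\Lambda_2\le\cdots$ and put $N_0(t):=\#\{n:\Lambda_n<t\}$. With $q_\xi:=q(\xi+\cdot)$ we have $L_{q_\xi}=\overline{e_\xi}L_qe_\xi$. Hence, for bounded Borel functions $f\ge0$,
\begin{equation}\label{e:traceL}
\Tr f(L_l/t)=(2\pi)^{-d}\int_{\Rd}\big(f(L_{l_\xi/t})1,1\big)\ud\xi .
\end{equation}

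\begin{example}
For $\vP=(d/dx,\sigma I)^T$ with $\sigma>0$ we obtain the Sobolev spline $G(x)=e^{-\sigma|x|}/(2\sigma)$. On $\Omega=(0,1)$ one has $\Lambda_n=\sigma^2+\pi^2n^2$ and $\lambda_n\sim(\pi n)^{-2}$. All four functions $N$, $N_0$, $c_\Omega V$ and $c_\Omega W$ are asymptotic to $\sqrt t/\pi$. We will see that in general only $V$ has the same order as $N$.
\end{example}

We use the functions
\[
\phi(x):=\frac{x}{1+x},\qquad \omega(x):=\min(1,|x|),\qquad v(t):=t^a\log^b(e+t),
\]
where $a>0$ and $b\ge0$ will be specified. The last one satisfies
\begin{equation}\label{e:v}
v(xt)\le x^a(1+\log^+x)^b\,v(t),\qquad x,t>0.
\end{equation}
The letters $c$ and $C$ denote positive constants which may change from line to line.

\section{Constructible Functions and Other Preliminaries}\label{s:known}

The results in this section are known. We state them in the form in which they will be used.

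\subsection{Constructible and Definable Functions}

By \emph{subanalytic} we always mean globally subanalytic (see \cite{DriMil96}). Every semialgebraic function is subanalytic.

\begin{definition}[\cite{CluMil11}]
A function is \emph{constructible} if it is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions.
\end{definition}

\begin{theorem}[{\cite{CLR00}, \cite[Theorem~1.3]{CluMil11}}]\label{t:integration}
If $f(\xi,\eta)$ is subanalytic and is integrable in $\eta$ for every $\xi$, then $\int f(\xi,\eta)\ud\eta$ is a constructible function of $\xi$.
\end{theorem}

The next statement is the rectilinear preparation theorem without parameters, after a power substitution which makes the exponents integers.

\begin{theorem}[{\cite[Theorem~1.5]{CluMil13}}]\label{t:charts}
Let finitely many subanalytic functions on $\Rd$ be given. Up to a null set, $\Rd$ is a finite disjoint union of images of analytic diffeomorphisms $\Theta$, called charts, with the following properties. Each $\Theta$ is defined on a set $Z\times(0,1)^r$, where $0\le r\le d$ and $Z\subset\RR^{d-r}$ is bounded and open. The Jacobian determinant of $\Theta$, and each given function composed with $\Theta$, is either zero or of the form $y^\beta u(z,y)$. Here $\beta\in\ZZ^r$, and $u$ is analytic and has no zeros near $\overline Z\times[0,1]^r$.
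\end{theorem}

Constructible functions are \emph{definable} in the o-minimal structure $\RR_{\mathrm{an},\exp}$. Definability is preserved by first-order constructions, such as taking suprema, infima and derivatives.

\begin{theorem}[\cite{DriMil96}; for (iii), \cite{MarSte94,Dri05}]\label{t:ominimal}
\
\begin{enumerate}
\item[(i)] A definable function on $(0,\infty)$ is $\mathrm C^1$ and monotone near infinity.
\item[(ii)] A definable family of nonempty sets has a definable choice function.
\item[(iii)] If $f(p,x)$ is definable and a sequence $f(p_i,\cdot)$ converges pointwise to a real-valued function, then the limit is definable.
\end{enumerate}
\end{theorem}

\subsection{The Theorems of Karamata and H\"ormander}

For a nondecreasing function $U$ with $U(0)=0$ we write $U^\sharp(t):=\int_0^\infty\phi(t/s)\ud U(s)$. For example, $N^\sharp(t)=\Tr\phi(tT)$ and $V^\sharp(t)=\int\phi(tM)\ud\xi$.

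\begin{theorem}[{\cite[Section~1.7]{BGT87}}]\label{t:Karamata}
Let $c>0$. As $t\to\infty$, the relation $U\sim cv$ is equivalent to $\int e^{-s/t}\ud U(s)\sim\Gamma(1+a)\,cv(t)$. If $0<a<1$, it is also equivalent to $U^\sharp\sim\frac{\pi a}{\sin\pi a}\,cv$.
\end{theorem}

For a polynomial $q$ let $\|q\|^2:=\sum_\alpha|D^\alpha q(0)|^2$ and $\tilde q(\xi):=\|q_\xi\|$. We call $q$ \emph{complete} if there is no $\eta\ne0$ such that $q_{s\eta}=q$ for all $s\in\RR$.

\begin{theorem}[{\cite{Hor55}, \cite[Chapter~10]{Hor83}}]\label{t:Hormander}
For each polynomial $p$ and each ball $B$ there is a constant $C$ such that $\int\tilde p^2|\hat u|^2\le C\int|p|^2|\hat u|^2$ for all $u\in\mathrm C_0^\infty(B)$. If $q$ is complete, then $\tilde q(\xi)\to\infty$ as $|\xi|\to\infty$.
\end{theorem}

Since $\tilde q$ is semialgebraic and positive, the last conclusion implies $\tilde q(\xi)\ge c(1+|\xi|)^\epsilon$ for some $\epsilon>0$.

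\section{Connecting the Symbol to the Eigenvalues of Green Functions and Differential Operators}\label{s:main}

\subsection{Regular Variation of Constructible Functions}

We call $\Phi:\RR^m\to\RR$ \emph{admissible} if it is bounded and Lipschitz and $\Phi(0)=0$. Then $|\Phi(x)-\Phi(x')|\le C\omega(x-x')$. For $s\in\RR^r$ we write $e^{-s}:=(e^{-s_1},\ldots,e^{-s_r})$.

\begin{lemma}\label{l:model}
Let $0<a<1$, $r\ge1$, $\alpha\in(0,\infty)^r$ and $\beta:=r-1+an$. Let $p:\RR^r\to\RR^m$ be a polynomial of degree at most $n$ with coefficients bounded by $h>0$. Then
\begin{equation}\label{e:modelbound}
\int_{(0,\infty)^r}\omega\big(te^{-\alpha\cdot s}p(s)\big)e^{a\alpha\cdot s}\ud s\le C(th)^a\log^\beta(e+th),\qquad t>0,
\end{equation}
with $C$ independent of $p$, $h$ and $t$. If $\Phi$ is admissible, $U$ is continuous on $[0,1]^r$ and $R\ge0$, then
\begin{multline}\label{e:modellimit}
\lim_{t\to\infty}\frac1{t^a\log^\beta t}\int_{(R,\infty)^r}\Phi\big(te^{-\alpha\cdot s}p(s)\big)e^{a\alpha\cdot s}U(e^{-s})\ud s\\
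=U(0)\int\!\!\int_\RR\Phi\big(e^{-x}p_n(\theta)\big)e^{ax}\ud x\ud\theta .
\end{multline}
Here $p_n$ is the homogeneous part of $p$ of degree $n$, and $\mathrm d\theta$ is a positive multiple of surface measure on $\{\theta\in(0,\infty)^r:\alpha\cdot\theta=1\}$.
\end{lemma}

\begin{proof}
Write $s=\rho\theta$, so that $\mathrm ds=\rho^{r-1}\ud\rho\ud\theta$. For $t\ge3$ substitute $\rho=\log t+n\log\log t+x$. Then $e^{a\rho}=t^a(\log t)^{an}e^{ax}$. For fixed $x$ and $\theta$ we have
\[
\rho/\log t\to1,\qquad \min_is_i\to\infty,\qquad te^{-\rho}p(\rho\theta)\to e^{-x}p_n(\theta).
\]
Since $1+\rho\le C(1+|x|)\log t$, the normalized integrand is bounded by a constant times $\min(1,e^{-x})(1+|x|)^{n+r-1}e^{ax}$. This function is integrable, and (\ref{e:modellimit}) follows by dominated convergence.

In (\ref{e:modelbound}) we may assume $h=1$. The same bound then proves it for $t\ge3$. For $t\le3$ the integral is at most $Ct$, because $\omega(x)\le|x|$ and $a<1$.
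\end{proof}

\begin{theorem}\label{t:regular}
Let $g:\Rd\to\RR^m$ have bounded, integrable, constructible components, and let $|g(\xi)|\ge c(1+|\xi|)^{-C}$. Then there are a rational number $a\in(0,1)$ and a number $b=j_1+aj_2$, with integers $0\le j_1\le d-1$ and $j_2\ge0$, such that
\[
\mathcal J_t(\Phi,g):=\frac1{v(t)}\int_{\Rd}\Phi(tg(\xi))\ud\xi
\]
has a finite limit as $t\to\infty$ for every admissible $\Phi$. Moreover, $|\{|g|>1/t\}|\sim c\,v(t)$ for some $c>0$. If the components of $g$ are subanalytic, then $j_2=0$.
\end{theorem}

\begin{proof}
First we find $a$. Apply Theorem~\ref{t:charts} to all subanalytic functions occurring in $g$, and put $y=e^{-s}$. In each chart we obtain
\[
g=e^{-\alpha\cdot s}B,\qquad B=\sum_\kappa B_\kappa(z,e^{-s})s^\kappa,\qquad
\mathrm d\xi=e^{\gamma\cdot s}u(z,e^{-s})\ud z\ud s .
\]
Here $\alpha,\gamma\in\ZZ^r$, the sum is finite, and the $B_\kappa$ and $u>0$ are analytic near $\overline Z\times[0,1]^r$. A sum of this form vanishes identically only if all $B_\kappa$ do. This is seen by letting one $s_i$ at a time tend to infinity and comparing the terms $e^{-ns_i}s_i^k$.

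Let $\varepsilon_i$ be the operation of setting $y_i=0$ in all coefficients $B_\kappa$. After moving powers of $y_i$ into the factor $e^{-\alpha\cdot s}$, we may assume that $\varepsilon_iB\not\equiv0$ for every $i$. On a nonempty open set of values of the other variables, $\varepsilon_iB$ is then a nonzero polynomial in $s_i$, while $B-\varepsilon_iB\to0$ as $s_i\to\infty$. Since $g$ is bounded and integrable, it follows that
\[
\alpha_i\ge0,\qquad \gamma_i<\alpha_i .
\]
If all $\gamma_i$ in all charts were nonpositive, then $|g|^\epsilon$ would be integrable for every $\epsilon>0$. This contradicts the lower bound on $|g|$. Hence the maximum $a$ of $\gamma_i/\alpha_i$, taken over all charts and all $i$ with $\alpha_i>0$, is a rational number in $(0,1)$. In each chart let $I:=\{i:\gamma_i=a\alpha_i\}$. Then $\alpha_i>0$ for $i\in I$, and $\gamma_i<a\alpha_i$ for $i\notin I$.

Next we find $b$. For $K\subseteq I$ put
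\[
B^K:=\prod_{i\in K}\varepsilon_i\prod_{i\in I\setminus K}(1-\varepsilon_i)B,\qquad g^K:=e^{-\alpha\cdot s}B^K,
\]
so that $g=\sum_Kg^K$. We discard the terms which vanish identically. The function $B^K$ is a polynomial in $s_K:=(s_i)_{i\in K}$, of degree $n_K$ say. Let a prime denote the coordinates outside $K$. The coefficients of $e^{-\alpha'\cdot s'}B^K$ are continuous functions of $(z,s')$, bounded by
\[
h(s'):=C(1+|s'|)^C\exp\Big(-\alpha'\cdot s'-\sum_{i\in I\setminus K}s_i\Big).
\]
Some chart has $I\ne\emptyset$. In that chart a nonempty $K$ remains, because $\sum_{K\ni i}B^K=\varepsilon_iB\not\equiv0$ for $i\in I$. We define $b$ as the maximum of $|K|-1+an_K$ over all charts and all remaining $K\ne\emptyset$. If $g$ is subanalytic, only $\kappa=0$ occurs, so all $n_K$ are zero.

Finally we prove convergence. Fix $(z,s')$ and integrate $v(t)^{-1}\omega(tg^K)e^{\gamma\cdot s}u$ over $s_K$. By (\ref{e:modelbound}) and (\ref{e:v}) the result is at most
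\begin{equation}\label{e:majorant}
Ch(s')^a\big(1+\log^+h(s')\big)^be^{\gamma'\cdot s'}\le Ce^{-c|s'|},
\end{equation}
uniformly in $t$. For $K=\emptyset$ there is no integration, and this bound follows from $\omega(x)\le|x|^a$. In that case the expression also tends to zero pointwise, so $\mathcal J_t(\omega,g^\emptyset)\to0$.

For $R>0$ the sets
\[
S_K:=\{s:\ s_i>R\text{ for }i\in K,\ \ s_i\le R\text{ for }i\notin K\}
\]
are pairwise disjoint. Define $g_R:=\sum_{K\ne\emptyset}1_{S_K}g^K$ in each chart. By (\ref{e:modellimit}), (\ref{e:majorant}) and dominated convergence, $\mathcal J_t(\Phi,g_R)$ converges as $t\to\infty$.

The limit in (\ref{e:modellimit}) does not depend on $R$. Therefore the region where $s_i\le R$ for some $i\in K$ contributes $o(1)$ to $\mathcal J_t(\omega,g^K)$. By (\ref{e:majorant}), the region where $s_i>R$ for some $i\notin K$ contributes at most $Ce^{-cR}$. Since $\omega$ is subadditive,
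\[
\limsup_{t\to\infty}|\mathcal J_t(\Phi,g)-\mathcal J_t(\Phi,g_R)|
\le C\limsup_{t\to\infty}\mathcal J_t(\omega,g-g_R)\le Ce^{-cR}.
\]
Hence $\lim_t\mathcal J_t(\Phi,g)$ exists and equals $\lim_R\lim_t\mathcal J_t(\Phi,g_R)$.

Take $\Phi=\phi(|\cdot|)$ and a set $K$ at which $b$ is attained. The part of $B^K$ of degree $n_K$ is nonzero on an open set of $(z,s')$, so (\ref{e:modellimit}) shows that the limit is positive. Theorem~\ref{t:Karamata} now gives the assertion about $|\{|g|>1/t\}|$.
\end{proof}

\subsection{Local Limits of the Spectral Measure}

In this subsection and the next we assume $1/l\in\Leb_1(\Rd)$, and we put $\mu_0:=\mathrm d\xi/l$. Let $\cM$ be the Polish space of nonnegative Radon measures on $\Rd$ with the vague topology, and let $\cM_*:=\cM\setminus\{0\}$. For any measure we write $\mu(f):=\int f\ud\mu$. We also put
\[
\tau_\xi\mu:=\mu(\xi+\cdot),\qquad [\mu]:=\mu(\psi).
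\]

Let $\psi_1=\psi,\psi_2,\ldots$ enumerate the functions $\psi(2^n\cdot-k)$ with $n\ge0$ and $k\in\ZZ^d$. The numbers $\mu(\psi_i)$ determine $\mu$ and generate the Borel sets of $\cM$. The functions $M_i(\xi):=(\tau_\xi\mu_0)(\psi_i)$ are bounded and integrable, and they are constructible by Theorem~\ref{t:integration}. Moreover, $M_1=M\ge c(1+|\xi|)^{-\deg l}$.

We let $a$, $b$ and $v$ be given by Theorem~\ref{t:regular} for $g=M$, so that $V\sim cv$. The theorem yields the same exponents for $g=(M_1,\ldots,M_m)$, because each $M_i$ is bounded by a finite sum of translates of $M$.

Define translation-invariant measures $\Pi_t$ on $\cM_*$ by
\[
\Pi_t(f):=\frac1{v(t)}\int_{\Rd}f(t\,\tau_\xi\mu_0)\ud\xi .
\]
Since $V$ vanishes near zero, we have $V\le Cv$ on $(0,\infty)$. By (\ref{e:v}),
\begin{equation}\label{e:tail}
\Pi_t\{[\mu]>x\}=\frac{V(t/x)}{v(t)}\le Cx^{-a}\Big(1+\log^+\frac1x\Big)^b,\qquad x,t>0 .
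\end{equation}
Choose $c_k>0$ with $\sum_{k\in\ZZ^d}c_k=1$, and let $w(\mu):=\sum_kc_k\,\omega([\tau_k\mu])$. This function is continuous on $\cM$ and positive on $\cM_*$. For each compact set $Q$ we have $\omega(\mu(Q))\le C_Qw(\mu)$.

\begin{theorem}\label{t:limit}
There is a nonzero measure $\Pi$ on $\cM_*$ such that the finite measures $w\Pi_t$ converge weakly on $\cM_*$ to the finite measure $w\Pi$ as $t\to\infty$. It is translation invariant, and $\Pi(f(x\,\cdot))=x^a\Pi(f)$ for all $x>0$ and all Borel functions $f\ge0$.
\end{theorem}

\begin{proof}
The masses $\Pi_t(w)=\int_0^1\Pi_t\{[\mu]>x\}\ud x$ are bounded by (\ref{e:tail}). They are at least $V(t)/v(t)$, which has a positive limit. For numbers $A_k\ge1$ the set $\{\mu:[\tau_k\mu]\le A_k\text{ for all }k\}$ is compact in $\cM$, and its complement has $\Pi_t$-measure at most $C\sum_kA_k^{-a}$. Hence the measures $w\Pi_t$ are tight on $\cM$. Furthermore,
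\[
\Pi_t(w1_{\{w<\delta\}})\le\Pi_t(\min(w,\delta))\le\sum_kc_k\int_0^{\min(1,\delta/c_k)}\Pi_t\{[\mu]>x\}\ud x .
\]
By (\ref{e:tail}) this tends to zero with $\delta$, uniformly in $t$. So no weak limit point has an atom at $0$, and every limit point has the form $w\Pi$ with $\Pi\ne0$ on $\cM_*$.

Let $\mathcal F$ consist of the functions $f(\mu)=\Phi(\mu(\psi_1),\ldots,\mu(\psi_m))$ with $m\ge1$ and $\Phi$ admissible. They are continuous and satisfy $|f|\le Cw$. By Theorem~\ref{t:regular}, $\Pi_t(f)$ converges, so all limit points agree on $\mathcal F$. The class $\mathcal F$ contains the product of $\omega([\tau_k\mu])$ with any bounded Lipschitz function of finitely many $\mu(\psi_i)$. It therefore determines each finite measure $\omega([\tau_k\mu])\Pi$, and hence $w\Pi$. This proves convergence.

For $f\in\mathcal F$ the functions $f\circ\tau_\xi$ and $f(x\,\cdot)$ are continuous and bounded by multiples of $w$. The invariance properties follow by passing to the limit in $\Pi_t(f\circ\tau_\xi)=\Pi_t(f)$ and $v(t)\Pi_t(f(x\,\cdot))=v(xt)\Pi_{xt}(f)$.
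\end{proof}

\begin{definition}
A measure $\mu\in\cM_*$ is \emph{cylindrical} if $\mu=\mathcal L_E\otimes\nu$, where $\mathcal L_E$ is Lebesgue measure on a linear subspace $E$ and $\nu$ is a finite measure on $E^\perp$. On the space $\{0\}$, Lebesgue measure means the unit mass.
\end{definition}

For any $\mu\in\cM_*$ let $E(\mu)$ be the largest linear subspace whose translations leave $\mu$ invariant. By compactness of the Grassmannians, the sets $\{\dim E(\mu)\ge k\}$ are closed, and $E(\mu)$ is continuous where its dimension is fixed. For a cylindrical measure it is the space $E$ of the definition. For Borel functions $f\ge0$ we define the translation-invariant function
\[
\bar f(\mu):=\int_{E(\mu)^\perp}f(\tau_x\mu)\ud x=\int_{\Rd}f(\tau_x\mu)\exp\big(-\pi|\mathrm{pr}_{E(\mu)}x|^2\big)\ud x .
\]
The Gaussian factor is even in $x$ and does not change when $\mu$ is translated. Fubini's theorem and the invariance of $\Pi$ thus give the exchange formula
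\begin{equation}\label{e:exchange}
\Pi(\bar f_1f_2)=\Pi(f_1\bar f_2),\qquad f_1,f_2\ge0 .
\end{equation}

\begin{theorem}\label{t:cylinder}
$\Pi$-almost every measure is cylindrical.
\end{theorem}

\begin{proof}
The measure $\Pi$ is carried by the closure $\mathcal H$ of $\{t\tau_\xi\mu_0:t>0,\ \xi\in\Rd\}$ in $\cM_*$. Fix $\mu\in\mathcal H$ and put $E:=E(\mu)$. We first claim that there is no sequence $x_n\in E^\perp$ with $|x_n|\to\infty$ and $\tau_{x_n}\mu\to\mu$.

Each continuous function $g_i(x):=(\tau_x\mu)(\psi_i)$ is a pointwise limit of functions $tM_i(\xi+x)$. It is therefore definable by Theorem~\ref{t:ominimal}(iii). The largest subspaces leaving $(g_1,\ldots,g_m)$ invariant decrease to $E$ as $m\to\infty$, so one of them equals $E$. Let $g$ be the corresponding vector, and consider the definable function
\[
\Delta(x):=\sup_{y\in\Rd}\min\Big(|g(x+y)-g(y)|,\frac1{1+|y|}\Big).
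\]
The condition $\Delta(x_n)\to0$ means that $g(x_n+\cdot)\to g$ locally uniformly. It holds if $\tau_{x_n}\mu\to\mu$.

Suppose that the claim fails. The function $\rho\mapsto\inf\{\Delta(x):x\in E^\perp,\ |x|=\rho\}$ is eventually monotone, so it tends to zero. Theorem~\ref{t:ominimal}(ii) gives a definable curve $x(\rho)\in E^\perp$ with $|x(\rho)|=\rho$ and $\Delta(x(\rho))\to0$. Each component of its derivative has a finite or infinite limit. By l'H\^opital's rule this is also the limit of the same component of $x(\rho)/\rho$. Thus the derivative tends to a unit vector $\eta\in E^\perp$, and $x(\rho+s)-x(\rho)\to s\eta$ for each $s\in\RR$. Locally uniform convergence now gives
\[
g(y)=\lim_{\rho\to\infty}g\big(x(\rho)+(x(\rho+s)-x(\rho))+y\big)=g(y+s\eta).
\]
Hence $\eta\in E$, which is a contradiction. This proves the claim.

Fix a countable base of $\cM_*$. By the claim, every $\mu\in\mathcal H$ lies in a basic open set $O$ for which $\{x\in E(\mu)^\perp:\tau_x\mu\in O\}$ is bounded. So $\mathcal H$ is covered by the countably many sets $O\cap\{\overline{1_O}\le n\}$. Let $f_1$ be the indicator function of one of them, and let $f_2(\mu):=\omega([\mu])$. Then $\bar f_1\le n$ everywhere, and (\ref{e:exchange}) gives
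\[
\Pi(f_1\bar f_2)\le n\,\Pi(f_2)<\infty .
\]
Thus $\bar f_2(\mu)<\infty$ for $\Pi$-almost every $\mu$.

Write such a measure as $\mathcal L_E\otimes\nu$, with $E=E(\mu)$ and a Radon measure $\nu$ on $E^\perp$. Tile $E^\perp$ by congruent cubes $Q$ of diameter at most $1/4$. For $x\in Q$ we have $[\tau_x\mu]\ge c\,\nu(Q)$. Therefore $\sum_Q\min(1,\nu(Q))<\infty$, and $\nu$ is finite.
\end{proof}

On cylindrical measures, the function $f_0(\mu):=[\mu]/\nu(E^\perp)$ is homogeneous of degree zero and satisfies $\bar f_0=1$. We define $\Sigma:=f_0\Pi$. By (\ref{e:exchange}) and Theorem~\ref{t:limit},
\begin{equation}\label{e:Sigma}
\Pi(f)=\Sigma(\bar f),\qquad \Sigma(f(x\,\cdot))=x^a\Sigma(f),\qquad f\ge0,\ x>0 .
\end{equation}

\subsection{Eigenvalues of Green Functions}

Since $\Omega$ is bounded, the Sobolev inequality on unit cubes gives
\begin{equation}\label{e:PP}
\sum_{k\in\ZZ^d}\ \sup_{k+[0,1]^d}|\hat u|^2\le C\sum_{|\alpha|\le d}\|D^\alpha\hat u\|_2^2\le C\|u\|_2^2,\qquad u\in\Leb_2(\Omega).
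\end{equation}
If $\|\mu\|_*:=\sup_\xi[\tau_\xi\mu]$ is finite, the form $\int|\hat u|^2\ud\mu$ therefore defines an operator $T_\mu=T_{\mu,\Omega}\ge0$ on $\Leb_2(\Omega)$ with norm at most $C\|\mu\|_*$. If $\mu$ is finite, then $T_\mu=(2\pi)^{-d}\int(\cdot,e_\xi)e_\xi\ud\mu(\xi)$ is of trace class. In particular, $T=T_{\mu_0}$.

We use the same notation in a subspace $E^\perp$, for the sections
\[
\Omega_x:=\{y\in E^\perp:x+y\in\Omega\},\qquad x\in E.
\]
When $E=\Rd$ and $x\in\Omega$, the operator $T_{\nu,\Omega_x}$ is the scalar $\nu(\{0\})$.

For $\|\mu\|_*<\infty$ we define the local trace
\[
F(\mu):=\Tr\big(T_{\psi\mu}(1+T_\mu)^{-1}\big)=(2\pi)^{-d}\int\psi\,k_\mu\ud\mu,
\qquad k_\mu(\xi):=\big((1+T_\mu)^{-1}e_\xi,e_\xi\big).
\]

\begin{lemma}\label{l:trace}
\
\begin{enumerate}
\item[(i)] $F$ is continuous on $\{\|\mu\|_*\le A\}$ for each $A>0$.
\item[(ii)] $0\le F(\mu)\le C_p[\mu]^p$ for each $p\in(0,1]$, and $F(\mu)>0$ if $[\mu]>0$.
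\item[(iii)] If $\mu=\mathcal L_E\otimes\nu$ is cylindrical, then
\[
\bar F(\mu)=(2\pi)^{-\dim E}\int_E\Tr\phi(T_{\nu,\Omega_x})\ud x .
\]
In particular, $\int_{\Rd}F(\tau_\xi\mu)\ud\xi=\Tr\phi(T_\mu)$ for finite $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mu_n\to\mu$ with $\|\mu_n\|_*\le A$. Let $0\le\chi\le1$ be continuous, compactly supported and equal to $1$ for $|\xi|\le R$. The kernels of $T_{\chi\mu_n}$ converge boundedly, so $T_{\chi\mu_n}\to T_{\chi\mu}$ in norm. For fixed $u$ we have
\[
\|T_{(1-\chi)\mu_n}u\|_2^2\le CA\int_{|\xi|>R}|\hat u|^2\ud\mu_n .
\]
By (\ref{e:PP}) this tends to zero as $R\to\infty$, uniformly in $n$, and the same holds for $\mu$. Hence $T_{\mu_n}\to T_\mu$ strongly, and the resolvents converge strongly as well. It follows that $k_{\mu_n}\to k_\mu$ locally uniformly, which proves (i).

(ii) The function $k_\mu$ is positive, which gives the lower bounds. Since $T_\mu\ge T_{\psi\mu}$ and $\phi(x)\le x^p$, we have
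\[
F(\mu)\le\Tr\phi(T_{\psi\mu})\le\Tr T_{\psi\mu}^p .
\]
If $u$ is orthogonal to the polynomials of degree less than $n$, then Taylor's formula gives $|\hat u|\le C^{n+1}\|u\|_2/n!$ on the support of $\psi$. So the eigenvalue of $T_{\psi\mu}$ with index $n^d+1$ is at most $[\mu](C^{n+1}/n!)^2$. Summation gives the upper bound.

(iii) By Plancherel's theorem in $E$, the operator $T_\mu$ is the direct integral of the operators $T_{\nu,\Omega_x}$ over $x\in E$. Hence $k_\mu(\xi)$ depends only on the projection $\xi''$ of $\xi$ to $E^\perp$, and
\[
k_\mu(\xi)=\int_E\big((1+T_{\nu,\Omega_x})^{-1}e_{\xi''},e_{\xi''}\big)\ud x .
\]
From $T_{\tau_\eta\mu}=\overline{e_\eta}T_\mu e_\eta$ we obtain $F(\tau_\eta\mu)=(2\pi)^{-d}\int\psi(\xi-\eta)k_\mu(\xi)\ud\mu(\xi)$. Integrating over $\eta\in E^\perp$ and using $\int\psi=1$ gives $\bar F(\mu)=(2\pi)^{-d}\int k_\mu\ud\nu$. This is the stated formula.
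\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{t:main}
Let $\vP$ be a finite vector of constant-coefficient differential operators with $1/l\in\Leb_1(\Rd)$. Then $V(t)\sim c\,t^a(\log t)^b$, where $c>0$, $a\in(0,1)$ is rational, and $b=j_1+aj_2$ with integers $0\le j_1\le d-1$ and $j_2\ge0$. For every bounded measurable set $\Omega$ with $|\Omega|>0$,
\[
N(t)\sim C(\Omega)\,t^a(\log t)^b,\qquad
\lambda_n\sim\Big(\frac{C(\Omega)}{a^b}\,\frac{(\log n)^b}{n}\Big)^{1/a}.
\]
The constant is positive and finite. It is given by $C(\Omega)=\Sigma(n_\Omega)$, where $\Sigma$ depends only on $\vP$ and
\[
n_\Omega(\mathcal L_E\otimes\nu):=(2\pi)^{-\dim E}\int_E\#\{\text{eigenvalues of }T_{\nu,\Omega_x}\text{ above }1\}\ud x .
\]
\end{theorem}

\begin{proof}
The statement about $V$ was obtained from Theorem~\ref{t:regular}. By Lemma~\ref{l:trace}(iii) we have $N^\sharp(t)/v(t)=\Pi_t(F)$. In order to pass to the limit we truncate. For $A\ge1$ and $\mu\in\cM$ let
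\[
\mu^A(\mathrm d\xi):=\frac{A}{\max(A,[\tau_\xi\mu])}\,\mu(\mathrm d\xi).
\]
The map $\mu\mapsto\mu^A$ is continuous and commutes with translations. If $\xi$ lies in a coordinate cube $Q$ of side $1/2$, then $[\tau_\xi\mu]\ge2^{-d}\mu(Q)$. Hence $\mu^A(Q)\le2^dA$ and $\|\mu^A\|_*\le CA$. By Lemma~\ref{l:trace}, the function $F_A(\mu):=F(\mu^A)$ is continuous and bounded by $C_Aw$. Theorem~\ref{t:limit} gives $\Pi_t(F_A)\to\Pi(F_A)$.

Next we estimate the truncation error. For trace class operators $S,S'\ge0$ we have
\[
0\le\Tr\phi(S+S')-\Tr\phi(S)\le\Tr\phi(S').
\]
The first inequality follows from the min-max principle. The second holds because $(1+S+S')^{-1}$ is bounded above by both $(1+S)^{-1}$ and $(1+S')^{-1}$.

Put $Y(\mu):=\mu([-2,2]^d)$. If $Y(\mu)\le A$, then $\mu^A=\mu$ on the support of $\psi$. Therefore $[\mu-\mu^A]\le Y1_{\{Y>A\}}$. Since $Y$ is bounded by a finite sum of terms $[\tau_k\mu]$, the estimate (\ref{e:tail}) gives $\Pi_t\{Y>x\}\le Cx^{-a}$ for $x\ge1$. We apply the trace inequalities to the operators of $(t\mu_0)^A$ and $t\mu_0-(t\mu_0)^A$. Lemma~\ref{l:trace} with $p=a/2$ yields
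\[
0\le\Pi_t(F)-\Pi_t(F_A)\le C\,\Pi_t\big(Y^{a/2}1_{\{Y>A\}}\big)\le CA^{-a/2},
\]
uniformly in $t$.

By Theorem~\ref{t:cylinder}, almost every $\mu$ has $\|\mu\|_*<\infty$, so that $F_A(\mu)=F(\mu)$ for large $A$. Moreover, $F_A\le C\min([\mu],[\mu]^{a/2})$. This bound is $\Pi$-integrable, because homogeneity gives $\Pi\{[\mu]>x\}=cx^{-a}$. Here $c>0$, since $\Pi$ is nonzero and translation invariant. Letting $A\to\infty$ we obtain
\begin{equation}\label{e:tracelimit}
\lim_{t\to\infty}N^\sharp(t)/v(t)=\Pi(F)\in(0,\infty).
\end{equation}

Finally, Lemma~\ref{l:trace}(iii) can be written as $\bar F(\mu)=\int_0^\infty\phi'(x)\,n_\Omega(\mu/x)\ud x$. By (\ref{e:Sigma}),
\[
\Pi(F)=\Sigma(\bar F)=\Sigma(n_\Omega)\int_0^\infty\frac{x^{-a}}{(1+x)^2}\ud x=\frac{\pi a}{\sin\pi a}\,\Sigma(n_\Omega).
\]
Theorem~\ref{t:Karamata} gives the formula for $N$, and inversion gives the one for $\lambda_n$.
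\end{proof}

\begin{corollary}\label{c:interpolation}
Under the hypotheses of Theorem~\ref{t:main}, the Kolmogorov $n$-width of the unit ball of $\NG$ in $\Leb_2(\Omega)$ is asymptotic to $\big(C(\Omega)a^{-b}n^{-1}\log^bn\big)^{1/(2a)}$. The minimum-norm interpolants $s_{f,X}$ satisfy
\[
\inf_{X\subset\Omega,\ \#X\le n}\ \sup_{\|f\|_{\NG}\le1}\|f-s_{f,X}\|_{\Leb_2(\Omega)}\asymp\Big(\frac{(\log n)^b}{n}\Big)^{1/(2a)} .
\]
\end{corollary}

\begin{proof}
The width equals $\sqrt{\lambda_{n+1}}$. It is a lower bound for the interpolation error, because the interpolants lie in a space of dimension at most $n$.

For a separable reproducing-kernel Hilbert space whose kernel has finite trace, \cite[Theorem~1]{DKU23} shows that the optimal squared worst-case $\Leb_2$-error of linear algorithms with $Cn$ function values is at most $n^{-1}\sum_{k>n}\lambda_k$. Here this is $O(\lambda_n)$, since $a<1$. For fixed sites no algorithm has a smaller worst-case error than interpolation, because $\pm(f-s_{f,X})$ lie in the unit ball and vanish on $X$.
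\end{proof}

\subsection{Eigenvalues of Differential Operators}

In this subsection we do not assume that $1/l$ is integrable. If $l$ is not complete, then $L_l$ commutes with multiplication by $e_{s\eta}$ for some $\eta\ne0$ and all $s$, and its spectrum cannot be discrete. The next theorem covers all other $\vP$.

\begin{theorem}\label{t:Dirichlet}
Let $l$ be complete and let $\Omega$ be bounded and open. Then $L_l$ has discrete spectrum, and
\[
V_0(t):=|\{\tilde l<t\}|\sim c\,t^{a_0}(\log t)^{b_0}
\]
with $c>0$, a rational number $a_0>0$ and an integer $0\le b_0\le d-1$. If $\Omega$ is a Lipschitz domain, then
\[
N_0(t)\sim C_0(\Omega)\,t^{a_0}(\log t)^{b_0},\qquad 0<C_0(\Omega)<\infty .
\]
\end{theorem}

\begin{proof}
Let $\mathcal Q$ be the cone of polynomials of degree at most $\deg l$ which are sums of squares. It is closed, finite-dimensional and translation invariant. By Theorem~\ref{t:Hormander}, $\tilde l^{-p}$ is integrable for a large integer $p$. Apply Theorem~\ref{t:regular} to the semialgebraic map $g(\xi):=l_\xi/\|l_\xi\|^{p+1}$, with $t^p$ in place of $t$. We obtain $V_0\sim cv_0$, where $v_0(t):=t^{a_0}\log^{b_0}(e+t)$ has exponents as stated.

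For $q=l_\xi/t$ we have $t^pg(\xi)=q/\|q\|^{p+1}$. The same theorem therefore shows that
\begin{equation}\label{e:polylimit}
\lim_{t\to\infty}\frac1{v_0(t)}\int_{\Rd}\Psi(l_\xi/t)\ud\xi
\end{equation}
exists if $\Psi$ is Lipschitz, compactly supported and constant near zero. By uniform approximation and $V_0\le Cv_0$, it exists for every continuous compactly supported $\Psi$ on $\mathcal Q$.

For each $q\in\mathcal Q$, Leibniz' rule and Theorem~\ref{t:Hormander} give
\begin{equation}\label{e:coercive}
\int\tilde q\,|\hat u|^2\le C_q\int q\,|\hat u|^2 .
\end{equation}
By mollification and Fatou's lemma this holds for all $u\in\Leb_2(\Omega)$. Let $u_1,\ldots,u_n$ be orthonormal in the spectral subspace of $L_l$ for $[0,t)$. By (\ref{e:coercive}), each $|\hat u_j|^2$ has at least half of its mass in $\{\tilde l<2C_lt\}$. Then (\ref{e:Parseval}) gives $n\le2c_\Omega V_0(2C_lt)$. So the spectrum is discrete and $N_0\le Cv_0$.

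Now let $\Omega$ be Lipschitz. We check that $\mathrm C_0^\infty(\Omega)$ is dense in $\{u\in\Leb_2(\Omega):\int q|\hat u|^2<\infty\}$ in the form norm. We have $\tilde q(\xi+\eta)\le C(1+|\eta|)^{\deg l}\tilde q(\xi)$, so multiplication by a smooth compactly supported function is bounded in the norm $(\int\tilde q|\hat u|^2)^{1/2}$. By (\ref{e:coercive}) we may therefore split $u$ with a partition of unity. Translating each piece slightly into $\Omega$ and mollifying proves the density.

Suppose that $q_n\to q$ in $\mathcal Q$. The forms converge on $\mathrm C_0^\infty(\Omega)$. If $u_n\to u$ weakly in $\Leb_2(\Omega)$, then $\hat u_n\to\hat u$ pointwise, and hence $\int q|\hat u|^2\le\liminf\int q_n|\hat u_n|^2$. Together with the density just proved, this is Mosco convergence of the forms. It implies strong convergence of the semigroups \cite{Mos94}. Thus
\[
\Psi_0(q):=(2\pi)^{-d}(e^{-L_q}1,1)
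\]
is continuous and positive on $\mathcal Q$. By (\ref{e:traceL}) we have $\Tr e^{-L_l/t}=\int\Psi_0(l_\xi/t)\ud\xi$.

Let $(u_n)$ now be an orthonormal eigenbasis of $L_l$. From (\ref{e:coercive}) and $N_0\le Cv_0$ we obtain
\[
\int_{\{\tilde l>At\}}\Psi_0(l_\xi/t)\ud\xi
=\sum_ne^{-\Lambda_n/t}\int_{\{\tilde l>At\}}|\hat u_n|^2
\le\frac CA\sum_n\frac{\Lambda_n}te^{-\Lambda_n/t}\le\frac CA\,v_0(t).
\]
Apply (\ref{e:polylimit}) to $\Psi_0$ times a cutoff which equals $1$ on $\{\|q\|\le A\}$, and let $A\to\infty$. It follows that $v_0(t)^{-1}\Tr e^{-L_l/t}$ has a finite limit. The limit is positive, because $\Psi_0$ has a positive minimum on $\{q\in\mathcal Q:\|q\|\le1\}$ and $V_0\sim cv_0$. Theorem~\ref{t:Karamata} completes the proof.
\end{proof}

\subsection{The Validity of Weyl's Formula}

If $1/l$ is integrable, then $l$ is complete, and both sequences of eigenvalues are defined.

\begin{theorem}\label{t:Weyl}
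Let $1/l\in\Leb_1(\Rd)$, and let $\Omega$ be a nonempty bounded open set. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\lambda_n\Lambda_n\to1$;
\item[(ii)] Weyl's formula $N\sim c_\Omega W$ holds;
\item[(iii)] $V\sim W$;
\item[(iv)] $\Pi$-almost every measure is a multiple of Lebesgue measure on $\Rd$.
\end{enumerate}
In particular, the validity of (i) and (ii) does not depend on $\Omega$.
\end{theorem}

\begin{proof}
By Theorems~\ref{t:Karamata} and~\ref{t:main}, the statements (i), (ii) and (iii) are equivalent to $N^\sharp\sim N_0^\sharp$, $N^\sharp\sim c_\Omega W^\sharp$ and $V^\sharp\sim W^\sharp$, respectively. Following Berezin \cite{Ber72}, we apply Jensen's inequality to the probability measures $|\hat u_n|^2\ud\xi$, where $(u_n)$ is an eigenbasis of $L_l$ or of $T$. The function $x\mapsto t/(t+x)$ is convex and $\phi$ is concave. Summing with (\ref{e:Parseval}) gives
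\begin{equation}\label{e:Berezin}
N_0^\sharp\le c_\Omega W^\sharp\le N^\sharp .
\end{equation}
Hence (i) implies (ii).

Let $\mu'$ denote the density of the absolutely continuous part of $\mu$. Put
\[
H(\mu):=\int\psi\,\phi(\mu')\ud\xi,\qquad H_1(\mu):=\phi([\mu]).
\]
Then $\Pi_t(H)=W^\sharp(t)/v(t)$ and $\Pi_t(H_1)=V^\sharp(t)/v(t)\to\Pi(H_1)$. Jensen's inequality gives $H\le H_1$, with equality only if $\mu$ is a multiple of Lebesgue measure on $(-1,1)^d$. Since $\phi(x)=\min_{0\le y\le1}(xy^2+(1-y)^2)$, we also have
\[
H(\mu)=\inf\Big\{\int\psi f^2\ud\mu+\int\psi(1-f)^2\ud\xi:\ f:\Rd\to[0,1]\text{ continuous}\Big\}.
\]
So $H$ is upper semicontinuous, and Theorem~\ref{t:limit} gives
\begin{equation}\label{e:usc}
\limsup_{t\to\infty}W^\sharp(t)/v(t)\le\Pi(H).
\end{equation}

Assume (iii). Then $\Pi(H_1)\le\Pi(H)$, so $H=H_1$ almost everywhere. Applying this to all integer translates of $\mu$ gives (iv).

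Assume (ii). By (\ref{e:tracelimit}), (\ref{e:usc}) and (\ref{e:Sigma}) we have $\Sigma(\bar F)\le c_\Omega\Sigma(\bar H)<\infty$. If $E=\Rd$, then $\bar F=c_\Omega\bar H$. Let $E\ne\Rd$ and $|\Omega_x|>0$. Jensen's inequality for an eigenbasis of $T_{\nu,\Omega_x}$ gives
\[
\Tr\phi(T_{\nu,\Omega_x})>(2\pi)^{\dim E-d}\,|\Omega_x|\int_{E^\perp}\phi(\nu') .
\]
The inequality is clearly strict if $\nu'=0$. Otherwise $\nu'$ is nonconstant, being integrable, and strictness follows because the Fourier transforms of the eigenfunctions are nonzero almost everywhere. Integration over $x\in E$ gives $\bar F>c_\Omega\bar H$. Thus the invariant set $\{E\ne\Rd\}$ is null for $\Sigma$, and by (\ref{e:Sigma}) it is null for $\Pi$. This is (iv).

Finally assume (iv). Then $F=c_\Omega H_1$ almost everywhere, so $N^\sharp\sim c_\Omega V^\sharp\sim c_\Omega\Pi(H_1)v$. In view of (\ref{e:Berezin}), all of (i)--(iii) will follow from
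\begin{equation}\label{e:lower}
\liminf_{t\to\infty}N_0^\sharp(t)/v(t)\ge c_\Omega\Pi(H_1).
\end{equation}
By (\ref{e:traceL}) we have $N_0^\sharp(t)=\int\mathcal R(l_\xi/t)\ud\xi$, where
\[
\mathcal R(q):=(2\pi)^{-d}\big((1+L_q)^{-1}1,1\big)
=(2\pi)^{-d}\sup_{u\in\mathrm C_0^\infty(\Omega)}\Big(2\,\mathrm{Re}\int u-\int(1+q)|\hat u|^2\Big).
\]
This function is lower semicontinuous on $\mathcal Q$, and $\mathcal R(1/x)=c_\Omega\phi(x)$ for constants $x>0$.

We claim that vague convergence $\mathrm d\eta/q_n\to x\ud\eta$, with $q_n\in\mathcal Q$ and $x>0$, implies $q_n\to1/x$. Consider any subsequence along which $q_n/\|q_n\|\to q$. On a ball whose closure lies in $\{q>0\}$ we have $\|q_n\|/q_n\to1/q$ uniformly. Comparison with the vague limit shows that $\|q_n\|$ tends to some $\rho\in(0,\infty)$ and that $\rho q=1/x$ on the ball, hence everywhere. This proves the claim.

Regard $\mathcal R(l_\xi/t)$ as a function of the measure $t\tau_\xi\mu_0$, extend it by $+\infty$ to $\cM_*$, and let $\mathcal R_*$ be its lower semicontinuous envelope. By the claim, $\mathcal R_*\ge c_\Omega H_1$ at the multiples of Lebesgue measure. Since $N_0^\sharp(t)/v(t)\ge\Pi_t(\mathcal R_*)$ and $\liminf\Pi_t(\mathcal R_*)\ge\Pi(\mathcal R_*)$, we obtain (\ref{e:lower}).
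\end{proof}

\section{Examples of Eigenvalue Asymptotics for Green Functions}\label{s:examples}

\subsection{Classical Cases}

\begin{example}[Sobolev Splines]
Let $l=(\sigma^2+|\xi|^2)^m$ with $\sigma>0$ and an integer $m>d/2$. More generally, let $l$ be hypoelliptic with $1/l\in\Leb_1(\Rd)$. Then $l(\xi+\eta)/l(\xi)\to1$ locally uniformly in $\eta$ as $|\xi|\to\infty$. Hence $Ml\to1$ and $V\sim W$. Theorem~\ref{t:Weyl} recovers the classical formula (\ref{e:Weyl}) and gives $\lambda_n\Lambda_n\to1$.
\end{example}

\subsection{Nonclassical Cases}

\begin{example}[A Different Power]\label{ex:plane}
Let $d=2$ and
\[
\vP:=\big(I,\ \partial_1,\ \partial_2,\ \sqrt2\,\partial_1\partial_2,\ \partial_1^2\partial_2,\ \partial_1\partial_2^2,\ \partial_1^2\partial_2^2\big)^T,
\]
so that $l=(1+\xi_1^2)(1+\xi_2^2)(1+\xi_1^2\xi_2^2)\ge1$. The derivatives $D^\alpha(1/l)$ with $\alpha\in\{0,1\}^2$ are $O((1+|\xi_1|)^{-1}(1+|\xi_2|)^{-1})$, hence square integrable. So $G\in\Leb_1(\RR^2)$, and \cite[Theorem~4.2]{Ye11} applies.

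We compute $\Pi$. Let $f\in\mathcal F$ depend only on the restriction of $\mu$ to $[-R,R]^2$. Where $|\xi_1|,|\xi_2|>R+1$, we have $|f(t\tau_\xi\mu_0)|\le C\omega(t|\xi_1\xi_2|^{-4})$. The integral over this region is $O(t^{1/4}\log t)$. In the strip $|\xi_2|\le R+1$ we substitute $\xi_1=t^{1/3}s$. The identity
\[
\int_\RR\frac{\mathrm d\xi_2}{l(\xi)}=\frac{\pi}{(1+\xi_1^2)(1+|\xi_1|)}
\]
gives the bound $C\omega(|s|^{-3})$. As $|\xi_1|\to\infty$ this mass concentrates at $\xi_2=0$, so that
\[
t\,\tau_\xi\mu_0\to\mathcal L_{\RR\times\{0\}}\otimes\pi|s|^{-3}\delta_{-\xi_2},\qquad s\ne0 .
\]
By dominated convergence, $a=1/3$ and $b=0$. The measure $\Pi$ is the image of $\mathrm ds\ud\xi_2$ under this limit map, plus its counterpart for the other axis.

The factor $f_0=(1-|\xi_2|)_+$ has integral one in $\xi_2$. The operator $T_{\nu,\Omega_x}$ has the single nonzero eigenvalue $|\Omega_x|/(2|s|^3)$. Let $\ell_i(x)$ be the length of $\Omega\cap\{x_i=x\}$. Theorem~\ref{t:main} gives
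\[
\lambda_n\sim\frac1{2\pi^3n^3}\Big(\int_\RR\ell_1(x)^{1/3}\ud x+\int_\RR\ell_2(x)^{1/3}\ud x\Big)^3 .
\]
The constant depends on the chords of $\Omega$ and is not a function of its area. On the unit square, $\lambda_n\sim4/(\pi n)^3$.

On the other hand, $W(t)\asymp t^{1/4}\log t$ and $\tilde l\asymp(1+\xi_1^2)^2(1+\xi_2^2)^2$. By Theorem~\ref{t:Dirichlet}, on Lipschitz domains $1/\Lambda_n\asymp n^{-4}\log^4n$, which is also the order predicted by (\ref{e:Weyl}). Thus the Dirichlet problem and Weyl's formula both miss the decay of the $\lambda_n$ by almost a full power of $n$.
\end{example}

\begin{example}[A Fractional Power of the Logarithm]
Let $d=3$, write $\xi=(\xi_1,\eta)$ with $\eta\in\RR^2$, and let
\[
l=(1+\xi_1^2)(1+|\eta|^2)^4(1+\xi_1^2|\eta|^2).
\]
Expanding the product shows that $l$ comes from a vector $\vP$ of multiples of derivatives $D^\alpha$. For $|\eta|\le3$ we have
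\[
M\le C(1+|\xi_1|)^{-4}\log(2+|\xi_1|),
\]
with a matching lower bound for $|\eta|\le1/2$. For $|\eta|\ge3$ we have $M\le C(1+|\xi_1|)^{-4}|\eta|^{-9}$, and this region contributes $O(t^{1/4})$ to $V(t)$. Hence $V(t)\asymp(t\log t)^{1/4}$, so $a=b=1/4$ and $\lambda_n\sim c\,n^{-4}\log n$. The term $aj_2$ in Theorem~\ref{t:main} therefore cannot be omitted, although the logarithmic exponent in Theorem~\ref{t:Dirichlet} is always an integer.
\end{example}

\section{Extensions and Future Works}\label{s:closing}

The proof of Theorem~\ref{t:main} uses three properties of the nonnegative density $1/l$: it is semialgebraic, it is integrable, and its local average (\ref{e:M}) is at least $c(1+|\xi|)^{-C}$. The theorem therefore holds for every nonzero integrable spectral density $p/q$ with nonnegative polynomials $p$ and $q$. Indeed, equivalence of norms gives $\int\psi\,p_\xi\ge c\|p_\xi\|$, and $\|p_\xi\|$ is bounded away from zero.

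The finiteness of $\vP$ cannot be dropped. The Gaussian kernel arises from countably many operators \cite{Ye11}, and its eigenvalues decay faster than every power of $n$. Our results also do not cover the periodic problem of \cite{ComDun16}, which depends on the integer points of $\{l<t\}$.

We have proved no remainder estimates, and Corollary~\ref{c:interpolation} gives the order of the optimal interpolation error but not its constant. It would also be useful to have an algorithm which computes $a$, $b$ and $\Sigma$ from the coefficients of $\vP$. Finally, the formula for $C(\Omega)$ suggests approximating the eigenfunctions by waves along $E$ multiplied by eigenfunctions on the sections $\Omega_x$. Such functions may serve in fast interpolation methods when the conditions of Theorem~\ref{t:Weyl} fail.

\end{document}
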